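# Accelerating the Proximal Levenberg–Marquardt method near a minimizer by damping alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the local convergence of the Proximal Levenberg–Marquardt method for $\frac12\|F\|^2+J$, with $F'$ Lipschitz continuous and $J$ convex. For an injective Jacobian and a small residual, Graziani proved linear convergence with a factor no smaller than $(\kappa-1)/(\kappa+1)$, where $\kappa$ measures how narrowly the residual condition holds. Under the same hypotheses on the problem, we give an explicit damping sequence that reduces the error by a factor $9\exp(-k/(4\kappa^{\alpha}))$ in $k$ steps, with $\alpha=\log 2/\log(1+\sqrt2)\approx0.7864$. The sequence depends on the problem constants and may take negative values, while the metric stays positive definite. In the worst case, nonnegative damping cannot beat $(\kappa-1)/(\kappa+1)$. For $\kappa\ge2$, a lower bound of Jeong and Hong implies that the order $\kappa^\alpha$ is optimal among sequences fixed in advance. A second theorem replaces the rank and residual conditions by a local Polyak–Łojasiewicz inequality. It gives acceleration with positive damping when the neglected curvature is mostly positive.

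## Introduction

Parameter identification, regularized data fitting and discretized nonlinear equations all lead to problems of the form

$$\min_{x\in\mathbb R^n}\ \Phi(x):=\frac12\|F(x)\|^2+J(x),\tag{P}$$

where $F$ is a smooth nonlinear map and $J$ is convex and possibly non-smooth. The Proximal Gauss–Newton (PGN) method [2] linearizes $F$ and keeps $J$ intact. Its Levenberg–Marquardt variant (PGN-LM) adds a damping term $\lambda_kI$ to the matrix $F'(x_k)^\top F'(x_k)$. When the residual does not vanish at the solution, these methods converge in general only linearly.

The main theorem of Graziani [1, Theorem 2.4] quantifies this rate. Let $\theta$ be the norm of the residual at the solution, $L$ a Lipschitz constant of $F'$, and $\sigma_{\min}$ a lower bound on the eigenvalues of $F'^\top F'$. If $L\theta<\sigma_{\min}$, then PGN-LM converges locally, with a guaranteed factor that is never smaller than

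$$\frac{L\theta}{\sigma_{\min}}=\frac{\kappa-1}{\kappa+1},\qquad \kappa:=\frac{\sigma_{\min}+L\theta}{\sigma_{\min}-L\theta}.$$

The guarantee thus costs order $\kappa$ iterations per digit of accuracy. Linear convergence is also known under error bounds, both for $J=0$ [3, 4, 5] and for composite problems [6, 7]. These analyses estimate one step at a time.

For gradient descent on strongly convex functions, Altschuler and Parrilo [8] showed that the *silver* stepsize schedule lowers the dependence on the condition number from linear to the power

$$\alpha:=\frac{\log2}{\log\rho}\approx0.7864,\qquad\rho:=1+\sqrt2 .$$

Bok and Altschuler [9] obtained the same order for the proximal gradient method, by restarting a schedule designed for convex problems. Their result needs a convex smooth term and a fixed Euclidean metric. PGN-LM has neither.

We prove that damping alone accelerates PGN-LM. All results are local, every step is accepted, and the damping is computed from bounds on the problem constants.

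1. Under the hypotheses of [1] on the problem, order $\kappa^\alpha$ iterations per digit suffice. The damping may be negative, but stays above $-\sigma_{\min}$. The condition on the convergence radius has the same form as in [1], with different absolute constants.
2. In the worst case this is impossible with nonnegative damping. For $\kappa\ge2$, the lower bound of [15] implies that no damping sequence fixed in advance has a better order.
3. Under a local Polyak–Łojasiewicz inequality with constant $\mu$, the Jacobian may be singular, the residual large and the minimizer non-isolated. If the curvature neglected by the Gauss–Newton model lies in $[-\nu,\Lambda]$, with $\nu,\Lambda\ge0$, then positive damping needs asymptotically $O\big((1+\nu/\mu)(1+\Lambda/(\nu+\mu))^\alpha\big)$ iterations per digit.

In the strongly convex regime our schedule is that of [8]. The recursive gluing of multi-step inequalities comes from [8, 10, 11, 12]. We also use the forward–backward envelope [13] and a classical difference-of-convex splitting [14]. The new ingredient is a one-step inequality for the envelope (Lemma 3.3), which covers a non-smooth $J$, negative curvature, a varying metric and inexact subproblems at once. It carries the exact contraction factor of [8], and not only its order, over to the proximal setting.

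The paper is organized as follows:

- **Section 1** collects the tools and the external lower bound that we use.
- **Section 2** recalls the method and constructs the damping sequence.
- **Section 3** proves the convergence theorems.
- **Section 4** proves the lower bounds.
- **Conclusions & Outlook** lists what remains open.

## 1 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, and $B_r(x)$ for the open ball of radius $r$ centered at $x$.

### 1.1 Optimization

Let $g$ be proper, lower semicontinuous (lsc) and $\vartheta$-strongly convex, with $\vartheta>0$. Then $g$ has a unique minimizer $\hat x$, and the following standard inequalities hold whenever $v\in\partial g(x)$ and $v'\in\partial g(x')$:

$$\frac\vartheta2\|x-\hat x\|^2\le g(x)-\min g\le\frac{\|v\|^2}{2\vartheta},\qquad \vartheta\|x-x'\|\le\|v-v'\|.\tag{1.1}$$

The first of them holds for every $x$.

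**Definition 1.1** (Polyak–Łojasiewicz inequality). *Set $\partial\Phi:=F'^\top F+\partial J$. We say that $\Phi$ satisfies the PL inequality at $x_*$ with constant $\mu>0$ if, for all $x\in\operatorname{dom}J$ near $x_*$,*

$$\operatorname{dist}(0,\partial\Phi(x))^2\ge2\mu\,(\Phi(x)-\Phi(x_*)).$$

We will need a local form of cocoercivity.

**Lemma 1.2.** *Let $c>0$, and let $\omega$ be continuously differentiable on $B_{3r}(x_*)$, with $0\le\langle\nabla\omega(x)-\nabla\omega(y),x-y\rangle\le c\|x-y\|^2$ there. Set*

$$D(x,y):=\omega(x)-\omega(y)-\langle\nabla\omega(y),x-y\rangle,\qquad \Gamma(x,y):=\frac1{2c}\|\nabla\omega(x)-\nabla\omega(y)\|^2 .$$

*Then, for all $x,y\in B_r(x_*)$,*

$$\Gamma(x,y)\le D(x,y)\le\frac c2\|x-y\|^2 .\tag{1.2}$$

*In particular, $\nabla\omega$ is $c$-Lipschitz on $B_r(x_*)$.*

*Proof.* Integration along segments gives $0\le D(x,y)\le\frac c2\|x-y\|^2$ on $B_{3r}(x_*)$. Let $x,y\in B_r(x_*)$, and suppose that $v:=\nabla\omega(x)-\nabla\omega(y)\neq0$. For $0\le t\le\|x-y\|$, the point $w=x-tv/\|v\|$ lies in $B_{3r}(x_*)$, so

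$$0\le D(w,y)=D(x,y)+\langle v,w-x\rangle+D(w,x)\le D(x,y)-t\|v\|+\frac c2t^2 .$$

Taking $t=\|x-y\|$ gives $\|v\|\le c\|x-y\|$. We may therefore take $t=\|v\|/c$, which gives $\Gamma(x,y)\le D(x,y)$. □

### 1.2 Algorithms

Gradient descent with prescribed stepsizes is the iteration $v_{k+1}=v_k-h_k\nabla f(v_k)$. The following lower bound is from a recent preprint; a nearly sharp version appeared earlier in [16]. We use it only in Theorem 4.2(iii).

**Theorem 1.3** (Jeong and Hong [15, Theorem 1.2]). *There is an absolute constant $c_0>0$ with the following property. Let $M/m\ge2$, with $m>0$, and let $\mathrm{tol}\in(0,1)$. Suppose that real stepsizes $h_0,\dots,h_{T-1}$ guarantee $\|v_T-v_*\|^2\le \mathrm{tol}\,\|v_0-v_*\|^2$ in every dimension, for every $v_0$, and for every $m$-strongly convex $f$ with $M$-Lipschitz gradient and minimizer $v_*$. Then $T\ge c_0(M/m)^\alpha\log(1/\mathrm{tol})$.*

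## 2 Considered method

### 2.1 The Proximal Levenberg–Marquardt method

Set $G:=\frac12\|F\|^2$, $H(x):=F'(x)^\top F'(x)$ and $H_k:=H(x_k)+\lambda_kI$. When $H_k$ is positive definite, the PGN-LM step is

$$x_{k+1}=\operatorname{prox}_J^{H_k}\big(x_k-H_k^{-1}\nabla G(x_k)\big),\tag{2.1}$$

where $\operatorname{prox}_J^{H_k}$ is the proximity operator in the metric induced by $H_k$. We also allow inexact steps, that is, any $x_{k+1}$ such that

$$\operatorname{dist}\big(0,\ \nabla G(x_k)+H_k(x_{k+1}-x_k)+\partial J(x_{k+1})\big)\le\eta\,\|x_{k+1}-x_k\| .\tag{2.2}$$

The case $\eta=0$ is (2.1). Throughout, $\theta:=\|F(x_*)\|$ and $\delta:=\|F'(x_*)\|$. We first recall the result that we improve.

**Theorem 2.1** ([1, Theorem 2.4]). *Let $J$ be proper, convex and lsc, and let $x_*\in\operatorname{dom}J$ be a local minimizer of $\Phi$. Let $U$ be open and star-shaped with respect to $x_*$. Assume that $F'$ is $L$-Lipschitz on $U$, that $H(x)\succeq\sigma_{\min}I$ on $U$, and that $L\theta<\sigma_{\min}$. For $0<\underline\lambda\le\lambda_k\le\overline\lambda$, set*

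$$q(r):=\frac{Lr(\delta+Lr)}{2(\sigma_{\min}+\underline\lambda)}+\frac{\overline\lambda+L\theta}{\overline\lambda+\sigma_{\min}} .$$

*If $q(r)<1$, $B_r(x_*)\subseteq U$ and $x_0\in B_r(x_*)$, then (2.1) satisfies $\|x_k-x_*\|\le q(\|x_0-x_*\|)^k\|x_0-x_*\|$.*

Note that $q(r)\ge(\kappa-1)/(\kappa+1)$, and that $q(r)<1$ requires $Lr(\delta+Lr)<2(\sigma_{\min}-L\theta)$. We work under a weaker assumption.

**Assumption 1.** *The function $J$ is proper, convex and lsc, and $x_*\in\operatorname{dom}J$ is a local minimizer of $\Phi$. The Jacobian $F'$ is $L$-Lipschitz on an open neighborhood $U$ of $x_*$. The numbers $\sigma_{\min}\ge0$ and $\ell\le\Lambda$ satisfy $H(x_*)\succeq\sigma_{\min}I$ and*

$$\ell\|x-y\|^2\le\big\langle(F'(x)-F'(y))^\top F(x_*),\,x-y\big\rangle\le\Lambda\|x-y\|^2\qquad\forall x,y\in U.\tag{2.3}$$

The last sentence imposes no restriction, since $\sigma_{\min}=0$, $\ell=-L\theta$ and $\Lambda=L\theta$ always work. If $F$ is of class $C^2$ and $U$ is small, then $\ell$ and $\Lambda$ can be any numbers that strictly enclose the spectrum of $\sum_iF_i(x_*)\nabla^2F_i(x_*)$.

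### 2.2 Construction of the damping sequence

**Definition 2.2** (Admissible triple). *A triple $(\sigma,m,M)$ of real numbers, with $m\ne0$ and $M>0$, is admissible if*

$$\sigma<\sigma_{\min},\qquad m<\sigma+\ell,\qquad M>\sigma+\Lambda .$$

Given an admissible triple, set $\varepsilon:=m/M<1$ and $c:=1-\varepsilon>0$. Starting from $p_0:=1$, define for $j\ge0$

$$\zeta_j:=\varepsilon p_j,\qquad \pi_j:=\frac{1-\zeta_j}{c},\qquad u_j:=\sqrt{1+(1-\zeta_j)^2}-(1-\zeta_j),\qquad p_{j+1}:=\frac{p_j}{u_j},$$

$$b_j:=\frac{1-u_j}{1+u_j},\qquad a_j:=\frac{b_j}{u_j},\qquad\beta_j:=\frac{b_jp_j}{\pi_j}.$$

When $\varepsilon>0$, define also

$$\bar\beta_j:=\frac{c\,p_j}{1+\zeta_j},\qquad \tau_j:=\frac{1-\zeta_j}{1+\zeta_j}.$$

Let $S_0$ be the empty list, and let $S_{j+1}:=(S_j,\beta_j,S_j)$. The list $S_j$ has $2^j-1$ entries.

**Definition 2.3** (Damping of depth $j$). *Let $(\beta^{(k)})_{k\ge0}$ consist of the entry $1$, followed by infinitely many copies of a period. The period is $(S_j,\bar\beta_j)$ if $m>0$. It is $S_j$, with $j\ge1$, if $m<0$. The damping of depth $j$ is*

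$$\lambda_k:=\frac{M}{1+\beta^{(k)}}-\sigma .$$

This sequence takes finitely many values, all larger than $-\sigma$. In particular, it is positive if $\sigma\le0$. For $\varepsilon>0$, the numbers $1+\beta^{(k)}$ in one period are the silver stepsizes of [8] for the condition number $1/\varepsilon$.

**Lemma 2.4.** *For every $j\ge0$, the following statements hold.*

*(i) We have $\zeta_j<1$, $0<u_j<1$, and*

$$\pi_{j+1}=a_j\pi_j,\qquad \pi_j(c-\varepsilon\beta_j)=a_j,\qquad 1+a_j+b_j=1/u_j .$$

*(ii) If $\varepsilon>0$, then $a_j\le1$, $\ \min\{\beta_j,\bar\beta_j\}\ge c/4$, $\ \tau_{j+1}<\tau_j^2$ and $\tau_j\le(1+2\varepsilon\rho^j)^{-1}$.*

*(iii) If $\varepsilon<0$, then $\beta_j\ge1/4$ and $p_j\ge\rho^j$.*

*Proof.* We drop the index $j$ where possible.

(i) We have $\zeta_0=\varepsilon<1$. If $\zeta<1$, then $u\in(0,1)$ and $1-\zeta=(1-u^2)/(2u)$. Hence

$$1-\zeta_{j+1}=1-\frac\zeta u=\frac{(1-u)^2}{2u^2}=a(1-\zeta)>0 .$$

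This closes the induction and gives the first identity. Moreover,

$$\pi(c-\varepsilon\beta)=1-(1+b)\zeta=1-\frac{2\zeta}{1+u}=\frac{1-u}{u(1+u)}=a .$$

The third identity follows from $a+b=(1-u)/u$.

For the remaining parts, set $T_j:=p_j/\pi_j$. Then $T_0=1$ and $T_{j+1}=T_j/b_j$. Observe also that $u$ increases with $\zeta$, and that $u=b=1/\rho$ and $a=1$ when $\zeta=0$.

(ii) Here $u\ge1/\rho$, so $a\le1$, $b\le1/\rho$ and $T_j\ge\rho^j$. Therefore $1/\tau_j=1+2\varepsilon T_j/c\ge1+2\varepsilon\rho^j$.

By (i), $\beta=(c-\varepsilon\beta)up$. Since $p\ge1$,

$$\beta=\frac{c}{\varepsilon+1/(up)}\ge\frac c{1+\rho}\ge\frac c4,\qquad \bar\beta=\frac c{\varepsilon+1/p}\ge\frac c2 .$$

Finally, $\sqrt{1+(1-\zeta)^2}<1+\frac12(1-\zeta)^2$ gives $u<(1+\zeta^2)/2$. Thus $\zeta_{j+1}>2\zeta/(1+\zeta^2)$, which is equivalent to $\tau_{j+1}<\tau_j^2$.

(iii) Here $u\le1/\rho$ and $b\ge1/\rho$. Hence $p_j\ge\rho^j$ and $\beta_j=b_jT_j\ge1/\rho$. □

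## 3 Convergence analysis

Throughout this section, Assumption 1 holds and $(\sigma,m,M)$ is admissible. Set

$$\gamma:=\frac{\sigma_{\min}-\sigma}M,\qquad \bar\eta:=\frac{(\sigma_{\min}-\sigma)\min\{c,1\}}{10},\qquad \chi(r):=3\delta Lr+\frac32L^2r^2 .$$

Fix $\bar r>0$ such that

$$B_{3\bar r}(x_*)\subseteq U,\qquad \chi(3\bar r)\le\min\{M-\sigma-\Lambda,\ \sigma+\ell-m,\ \bar\eta\},\tag{3.1}$$

and write $B:=B_{\bar r}(x_*)$.

### 3.1 Local splitting of the objective

Let $A:=H(x_*)+(M-\sigma)I$, and define

$$g(x):=\frac{J(x)-\Phi(x_*)+\frac12\langle A(x-x_*),x-x_*\rangle}M,\qquad \omega(x):=\frac{\frac12\langle A(x-x_*),x-x_*\rangle-G(x)}M .$$

The normalized objective gap is then $\varphi:=(\Phi-\Phi(x_*))/M=g-\omega$.

Given $y\in B$ and $\beta>0$, we say that $y\to y'$ is a *$\beta$-step* if, with $s:=y'-y$ and $t:=\beta/(1+\beta)$, there is a vector $e$ such that

$$\nabla\omega(y)+ts+e\in\partial g(y'),\qquad\|e\|\le\gamma t\|s\| .\tag{3.2}$$

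In particular, $y'\in\operatorname{dom}J$.

**Lemma 3.1.** *The following statements hold.*

*(i) The function $g$ is proper, lsc and $(1+\gamma)$-strongly convex, and $\nabla\omega(x_*)\in\partial g(x_*)$.*

*(ii) The function $\omega$ satisfies (1.2) on $B$.*

*(iii) Let $x_k\in B$, and let $\lambda_k$ be as in Definition 2.3. Then $H_k$ is positive definite. If $x_{k+1}$ satisfies (2.2) with $\eta\le\bar\eta$, then $x_k\to x_{k+1}$ is a $\beta^{(k)}$-step.*

*Proof.* (i) We have $A\succeq M(1+\gamma)I$. Since $x_*$ is a local minimizer, $-\nabla G(x_*)\in\partial J(x_*)$.

(ii) Let $r=3\bar r$ and $x,y\in B_r(x_*)$. Write $F(x)-F(y)=\bar F(x-y)$, where $\bar F$ is the average of $F'$ on $[y,x]$. Then

$$\nabla G(x)-\nabla G(y)=F'(x)^\top\bar F\,(x-y)+(F'(x)-F'(y))^\top F(y).$$

Both $F'(x)$ and $\bar F$ lie within $Lr$ of $F'(x_*)$, so $\|F'(x)^\top\bar F-H(x_*)\|\le2\delta Lr+L^2r^2$. Also, $\|F(y)-F(x_*)\|\le\delta r+\frac12Lr^2$. Consequently,

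$$\big\|\nabla G(x)-\nabla G(y)-H(x_*)(x-y)-(F'(x)-F'(y))^\top F(x_*)\big\|\le\chi(r)\|x-y\| .$$

By (2.3), for $x\neq y$,

$$M-\sigma-\Lambda-\chi(r)\le M\,\frac{\langle\nabla\omega(x)-\nabla\omega(y),x-y\rangle}{\|x-y\|^2}\le M-\sigma-\ell+\chi(r).$$

By (3.1), both bounds lie in $[0,M-m]=[0,cM]$, so Lemma 1.2 applies.

(iii) As above, $\|H(x_k)-H(x_*)\|\le\chi(\bar r)\le\bar\eta<\sigma_{\min}-\sigma$. Since $\lambda_k>-\sigma$, the matrix $H_k$ is positive definite.

Let $s=x_{k+1}-x_k$ and $t=\beta^{(k)}/(1+\beta^{(k)})$. By (2.2), there is a vector $v$ with $\|v\|\le\bar\eta\|s\|$ and $v-\nabla G(x_k)-H_ks\in\partial J(x_{k+1})$. Adding $A(x_{k+1}-x_*)$ gives

$$M\nabla\omega(x_k)+(A-H_k)s+v\in M\partial g(x_{k+1}),\qquad A-H_k=MtI+H(x_*)-H(x_k).$$

Hence the inclusion in (3.2) holds with $\|e\|\le2\bar\eta\|s\|/M=\frac15\gamma\min\{c,1\}\|s\|$. By Lemma 2.4, $\beta^{(k)}\ge\frac14\min\{c,1\}$, and so $t\ge\frac15\min\{c,1\}$. □

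For $z\in B$, consider the $(1+\gamma)$-strongly convex function

$$Q_z(x):=g(x)-\omega(z)-\langle\nabla\omega(z),x-z\rangle,\qquad x\in\mathbb R^n .$$

Let $\hat z$ be its minimizer, so that $\nabla\omega(z)\in\partial g(\hat z)$. Define

$$\Psi(z):=\min Q_z,\qquad W_z(x):=Q_z(x)-\Psi(z),\qquad \Delta(z):=W_z(z),\qquad V:=W_{x_*}.$$

The function $\Psi$ is a forward–backward envelope of $\varphi$. For $x,z\in B$ we have $Q_z(x)=\varphi(x)+D(x,z)$, and therefore

$$\varphi(x)=\Psi(x)+\Delta(x),\qquad W_z(x)=D(x,z)+\Psi(x)-\Psi(z)+\Delta(x).\tag{3.3}$$

By Lemma 3.1(i), $\hat x_*=x_*$ and $\Psi(x_*)=0$. From (1.1) and (1.2) we obtain, for $x\in\mathbb R^n$ and $y,z\in B$,

$$V(x)\ge\frac{1+\gamma}2\|x-x_*\|^2,\qquad \Delta(y)\ge\frac12\|y-\hat y\|^2,\qquad\|\hat y-\hat z\|\le c\|y-z\| .\tag{3.4}$$

### 3.2 One-step and multi-step estimates

We begin with two rough bounds, which will keep the iterates near $x_*$.

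**Lemma 3.2.** *Let $y\to y'$ be a $\beta$-step, and set $K:=c+\beta(1+c)$.*

*(i) We have $\|y'-y\|\le(1+\beta)\|y-\hat y\|$. If $y'\in B$, then $\|y'-\widehat{y'}\|\le K\|y-\hat y\|$.*

*(ii) We have $V(y')\le\frac{1+\gamma}2K^2\|y-x_*\|^2$.*

*Proof.* (i) By (1.1) and (3.2), $(1+\gamma)\|y'-\hat y\|\le\|ts+e\|\le(1+\gamma)t\|s\|$. Thus $\|s\|\le\|y-\hat y\|+t\|s\|$, which is the first claim. By (3.4), $\|y'-\widehat{y'}\|\le(t+c)\|s\|$, which gives the second.

(ii) By (3.4), $\|y-\hat y\|\le(1+c)\|y-x_*\|$, so $t\|s\|\le\beta(1+c)\|y-x_*\|$. Hence the vector $\nabla\omega(y)-\nabla\omega(x_*)+ts+e\in\partial V(y')$ has norm at most $(1+\gamma)K\|y-x_*\|$. The claim follows from (1.1). □

The next inequality is the core of the analysis. The extra strong convexity $\gamma$ absorbs the error $e$ completely.

**Lemma 3.3** (One-step inequality). *Let $y\in B\cap\operatorname{dom}J$, and let $y\to y'$ be a $\beta$-step. Then, for every $z\in B$,*

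$$W_z(y')\le(c-\varepsilon\beta)\,\Gamma(y,z)+\beta\big(\Psi(z)-\Psi(y)\big)+\beta^2\Delta(y).\tag{3.5}$$

*Proof.* Set $w:=\nabla\omega(z)-\nabla\omega(y)$, so that $ts-w+e\in\partial Q_z(y')$ and $\frac12\|w\|^2=c\,\Gamma(y,z)$. By (1.1), Young's inequality and (3.2),

$$W_z(y')\le\frac{\|ts-w+e\|^2}{2(1+\gamma)}\le\frac{\|ts-w\|^2}2+\frac{\|e\|^2}{2\gamma}\le c\,\Gamma(y,z)-t\langle w,s\rangle+\frac{1+\gamma}2t^2\|s\|^2 .$$

Let $E:=Q_y(y)-Q_y(y')$. The function $Q_z-Q_y$ is affine with gradient $-w$, so $-\langle w,s\rangle=W_z(y')-W_z(y)+E$. Substituting, we get

$$(1-t)W_z(y')\le c\,\Gamma(y,z)-tW_z(y)+t\Big(E+\frac{1+\gamma}2t\|s\|^2\Big).\tag{3.6}$$

Strong convexity of $Q_y$, used at the point $ty+(1-t)y'$, gives

$$\Psi(y)\le Q_y(y)-(1-t)E-\frac{1+\gamma}2t(1-t)\|s\|^2 .$$

So the last bracket in (3.6) is at most $\Delta(y)/(1-t)=(1+\beta)\Delta(y)$. Moreover, by (3.3) and (1.2),

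$$W_z(y)\ge\Gamma(y,z)+\Psi(y)-\Psi(z)+\Delta(y).$$

Insert both bounds in (3.6) and multiply by $1+\beta$. Since $c(1+\beta)-\beta=c-\varepsilon\beta$, we obtain (3.5). □

**Lemma 3.4** (Multi-step inequality). *Let $x^0\in B\cap\operatorname{dom}J$. Suppose that $x$ is reached from $x^0$ by consecutive $\beta$-steps whose parameters form the list $S_j$, and that all the points visited, including $x$, lie in $B$. Then, for every $z\in B$,*

$$D(x,z)+p_j\big(\Psi(x)-\Psi(z)\big)+\frac{p_j^2}{\pi_j}\Delta(x)\le\pi_jW_z(x^0).\tag{3.7}$$

*Proof.* For $j=0$ we have $x=x^0$ and $p_0=\pi_0=1$, so (3.7) is (3.3).

Assume (3.7) for $j$, and drop the index $j$. Along $S_{j+1}$, let $y$ be the point reached after the first copy of $S_j$, let $y\to y'$ be the middle step, and let $x$ be the final point. Set

$$X:=\frac{p^2}\pi\Delta(x),\qquad Y:=\frac{p^2}\pi\Delta(y),\qquad Z:=p\big(\Psi(y)-\Psi(x)\big).$$

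For the first copy, the induction hypothesis reads

$$D(y,z)+p\big(\Psi(y)-\Psi(z)\big)+Y\le\pi W_z(x^0).\tag{3.8}$$

For the second copy, we combine it with Lemma 3.3. Since $\pi(c-\varepsilon\beta)=a$ and $\pi\beta=bp$, this gives

$$D(x,z)+p\big(\Psi(x)-\Psi(z)\big)+X\le a\,\Gamma(y,z)+bp\big(\Psi(z)-\Psi(y)\big)+b^2Y.\tag{3.9}$$

Both inequalities hold for every $z\in B$. Taking $z=y$ and then $z=x$ in (3.9), we find

$$\Gamma(x,y)\le D(x,y)\le Z-(X-b^2Y),\qquad X-b^2Y\le a\,\Gamma(x,y)-bZ .$$

Hence $(1+a)(X-b^2Y)\le(a-b)Z$. Since $(a+b)/(a-b)=1/b$, this is

$$(a+b)Z\ge\frac{1+a}b\,(X-b^2Y).\tag{3.10}$$

Now add $a$ times (3.8) to (3.9), and use $\Gamma(y,z)\le D(y,z)$ and $1+a+b=1/u$:

$$D(x,z)+\frac pu\big(\Psi(x)-\Psi(z)\big)+(a+b)Z+X+(a-b^2)Y\le a\pi W_z(x^0).$$

Insert (3.10). The coefficient of $Y$ becomes $a-b(1+a+b)=a-b/u=0$. The coefficient of $X$ becomes $(1+a+b)/b=1/(au^2)$. Since $p_{j+1}=p/u$ and $\pi_{j+1}=a\pi$, we have obtained (3.7) for $j+1$. □

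### 3.3 The main result

An admissible triple with $m>0$ exists exactly when $\sigma_{\min}+\ell>0$. This restricts only the negative part of the neglected curvature, and it follows from $L\theta<\sigma_{\min}$ if we take $\ell=-L\theta$.

**Theorem 3.5** (Accelerated local convergence of PGN-LM). *Let Assumption 1 hold, let $(\sigma,m,M)$ be admissible with $m>0$, and let $\bar r$ satisfy (3.1). Use the damping of any depth $j\ge0$, and set $N:=2^j$. Let $x_0\in B_{\bar r/3}(x_*)$, and let the steps satisfy (2.2) with $\eta\le\bar\eta$.*

*Then every $x_k$ lies in $B$, every $H_k$ is positive definite, and*

$$V(x_{1+(i+1)N})\le\tau_j^2\,V(x_{1+iN})\qquad\forall i\ge0,$$

$$\|x_k-x_*\|\le3\,\tau_j^{\lfloor(k-1)/N\rfloor}\,\|x_0-x_*\|\qquad\forall k\ge1 .\tag{3.11}$$

*Proof.* We first bound the envelope from below. Let $y\in B$, and set $w:=\nabla\omega(y)-\nabla\omega(x_*)$ and $\Gamma:=\Gamma(y,x_*)$. For every $x\in\mathbb R^n$, by (3.4) and (1.2),

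$$Q_y(x)=V(x)-\langle w,x-x_*\rangle+D(x_*,y)\ge-\tfrac12\|w\|^2+\Gamma=\varepsilon\Gamma .$$

Therefore $\Psi(y)\ge\varepsilon\Gamma$.

Next, suppose that $y$ is reached from $x^0\in B\cap\operatorname{dom}J$ along $S_i$, inside $B$, and let $y\to y'$ be a $\beta$-step. Lemmas 3.4 and 3.3, with $z=x_*$, give

$$(1+\zeta_i)\Gamma+\frac{p_i^2}{\pi_i}\Delta(y)\le\pi_iV(x^0),\qquad V(y')\le(c-2\varepsilon\beta)\Gamma+\beta^2\Delta(y).$$

It follows that

$$V(y')\le\max\Big\{\frac{\pi_i(c-2\varepsilon\beta)}{1+\zeta_i},\ \frac{\pi_i^2\beta^2}{p_i^2}\Big\}\,V(x^0).\tag{3.12}$$

For $\beta=\beta_i$, the two entries are at most $a_i\le1$ and $b_i^2\le1$, respectively. For $\beta=\bar\beta_i$, both equal $\tau_i^2$, because $c\pi_i=1-\zeta_i$ and $c-2\varepsilon\bar\beta_i=c\tau_i$.

We now follow the iterates. The first step has $\beta=1$, so $K=1+2c\le3$. Lemma 3.2(ii) gives

$$V(x_1)\le\frac{1+\gamma}2\,9\|x_0-x_*\|^2<\frac{1+\gamma}2\,\bar r^2 .$$

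By (3.4), every point $x$ with $V(x)\le V(x_1)$ lies in $B$.

Consider the $l$-th entry of a period, $1\le l\le N$, and let $2^i$ be the largest power of two dividing $l$. This entry is immediately preceded by a copy of $S_i$ within the same period. It equals $\beta_i$ if $l<N$, and $\bar\beta_j$ if $l=N$.

By Lemma 3.1(iii), (3.12) and induction on the iteration counter, the value of $V$ at each iterate is at most its value at the start of the current period. In particular, each new iterate lies in $B$, so the induction can continue. Over a full period, $V$ is multiplied by at most $\tau_j^2$. Estimate (3.11) now follows from (3.4). □

We now specialize to the setting of [1].

**Corollary 3.6.** *Let $F$, $J$ and $x_*$ satisfy the hypotheses of Theorem 2.1, with $L\theta>0$. Take $\ell=-L\theta$ and $\Lambda=L\theta$. For $0<\iota<\frac12(\sigma_{\min}-L\theta)$, consider (2.1) with the triple*

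$$\sigma=\sigma_{\min}-\iota,\qquad m=\sigma_{\min}-L\theta-2\iota,\qquad M=\sigma_{\min}+L\theta .$$

*(i) Let $q_j$ be the value of $\tau_j^{1/2^j}$ at $\varepsilon=1/\kappa$. Then*

$$\frac{\kappa-1}{\kappa+1}=q_0>q_1>q_2>\cdots.$$

*For every $q>q_j$ and every sufficiently small $\iota$, there is $C>0$ such that the damping of depth $j$ gives $\|x_k-x_*\|\le Cq^k\|x_0-x_*\|$ for all $x_0$ near $x_*$.*

*(ii) Take $\iota=\frac14(\sigma_{\min}-L\theta)$, and let the depth $j$ be the least integer with $\rho^j\ge2\kappa$. Suppose that*

$$B_{9r}(x_*)\subseteq U,\qquad Lr(\delta+Lr)\le10^{-4}(\sigma_{\min}-L\theta).$$

*Then, for every $x_0\in B_r(x_*)$ and every $k\ge0$,*

$$\|x_k-x_*\|\le9\exp\Big(-\frac k{4\kappa^{\alpha}}\Big)\|x_0-x_*\| .\tag{3.13}$$

*Proof.* The triple is admissible, with $m>0$ and $M-\sigma-\Lambda=\sigma+\ell-m=\iota$.

(i) The inequalities follow from Lemma 2.4(ii). As $\iota\to0$ we have $\varepsilon\to1/\kappa$, and $\tau_j$ is continuous in $\varepsilon$. It remains to apply (3.11).

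(ii) Here $\varepsilon=1/(2\kappa)$ and $c\ge\frac12$, so $\bar\eta\ge(\sigma_{\min}-L\theta)/80$. Since $\chi(9r)\le122\,Lr(\delta+Lr)$, condition (3.1) holds with $\bar r=3r$. Lemma 2.4(ii) gives $\tau_j\le\frac13$. By minimality of $j$, we have $N<2(2\kappa)^\alpha<4\kappa^\alpha$. Since $\lfloor(k-1)/N\rfloor\ge k/N-1$, estimate (3.11) gives $\|x_k-x_*\|\le9\cdot3^{-k/N}\|x_0-x_*\|$, which implies (3.13). □

Part (i) improves the factor of Theorem 2.1 for every $\kappa>1$, and part (ii) improves its order. For example, if $L\theta/\sigma_{\min}=0.99$, then $q_6\approx0.977$.

### 3.4 Singular Jacobians and large residuals

Lemma 3.4 is valid for $m<0$ as well. Admissible triples with $m<0$ always exist, whatever the rank of $F'(x_*)$ and the size of the residual.

**Theorem 3.7** (Local convergence under the PL inequality). *Let Assumption 1 hold, and let $(\sigma,m,M)$ be admissible with $-M\le m<0$. Assume that $\Phi$ satisfies the PL inequality at $x_*$ with constant $\mu\in(0,M]$. Let $j$ be the least positive integer with $\rho^j|m|\ge M$, and set*

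$$N:=2^j-1<2\Big(\frac M{|m|}\Big)^{\alpha},\qquad q:=\Big(1+\frac\mu{28|m|}\Big)^{-1}.$$

*Use the damping of depth $j$, with steps satisfying (2.2) for some $\eta\le\bar\eta$.*

*Then there are $r,C>0$ such that, for every $x_0\in B_r(x_*)$, all the matrices $H_k$ are positive definite and*

$$\Phi(x_{1+(i+1)N})-\Phi(x_*)\le q\,\big(\Phi(x_{1+iN})-\Phi(x_*)\big)\qquad\forall i\ge0 .$$

*Moreover, the iterates converge to a local minimizer $x_\infty$ with $\Phi(x_\infty)=\Phi(x_*)$, and*

$$\|x_k-x_\infty\|\le C\,q^{k/(2N)}\|x_0-x_*\| .$$

*Proof.* Note that $1<c\le2$. Choose $r'\le\bar r/2$ such that $\varphi\ge0$ and the PL inequality hold on $B_{2r'}(x_*)$. Set $B':=B_{r'}(x_*)$.

We first compare $\varphi$ with $\Delta$. Let $y\in B'\cap\operatorname{dom}J$. By (3.4), $\hat y\in B_{2r'}(x_*)\subseteq B$. Hence

$$\Psi(y)=\varphi(\hat y)+D(\hat y,y)\ge0 .$$

Since $M(\nabla\omega(y)-\nabla\omega(\hat y))\in\partial\Phi(\hat y)$, the PL inequality, (1.2) and (3.4) give

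$$\varphi(\hat y)\le\frac{Mc^2}{2\mu}\|y-\hat y\|^2\le\frac{4M}\mu\Delta(y),\qquad D(\hat y,y)\le2\Delta(y).$$

Using $\varphi=\Psi+\Delta$ and $\mu\le M$, we conclude that

$$\Delta(y)\le\varphi(y)\le\frac{7M}\mu\Delta(y).\tag{3.14}$$

Next we estimate the decrease over one period. Write $y_i:=x_{1+iN}$, and suppose that the iterates from $y_i$ to $y_{i+1}$ lie in $B'$. Let $T:=p_j/\pi_j\ge1$. Lemma 3.4, with $z=x^0=y_i$, gives

$$\Psi(y_{i+1})+T\Delta(y_{i+1})\le\Psi(y_i)+\Delta(y_i)/T\le\varphi(y_i).$$

By Lemma 2.4(iii), $p_j\ge\rho$ and $|\varepsilon|p_j\ge1$. Therefore

$$T-1=\frac{p_j-1}{1+|\varepsilon|p_j}\ge\frac{1-1/\rho}{2|\varepsilon|}\ge\frac M{4|m|}.$$

Together with (3.14), this yields

$$\varphi(y_i)\ge\varphi(y_{i+1})+(T-1)\Delta(y_{i+1})\ge\varphi(y_{i+1})/q .\tag{3.15}$$

It remains to show that the iterates stay in $B'$. Below, the constants $C_1,C_2,C_3$ do not depend on $x_0$, $k$ or $i$. By Lemma 3.2(ii), $V(x_1)\le C_1\|x_0-x_*\|^2$. So for small $r$ we have $x_0,x_1\in B'$, and $\varphi(x_1)\le V(x_1)$ by (3.3).

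Suppose that $x_0,\dots,x_k\in B'$, with $k\ge1$. Then (3.15) holds for every period completed by index $k$. Let $1\le l\le k$, and let $i$ satisfy $1+iN\le l<1+(i+1)N$. Applying Lemma 3.2(i) at most $N$ times, and then (3.4), (3.14) and (3.15), we get

$$\|x_{l+1}-x_l\|\le C_2\|y_i-\hat y_i\|\le C_2\sqrt{2\varphi(y_i)}\le C_2\sqrt{2C_1}\;q^{i/2}\|x_0-x_*\| .\tag{3.16}$$

Summing the geometric series gives $\|x_{k+1}-x_*\|\le C_3\|x_0-x_*\|$. If $C_3r\le r'$, then $x_{k+1}\in B'$, which closes the induction.

Thus (3.15) and (3.16) hold for all indices. Summing the tail of (3.16) shows that the iterates converge, at the stated rate, to a point $x_\infty$ in the closure of $B'$. Lower semicontinuity gives $\varphi(x_\infty)\le0$. Since $\varphi\ge0$ on $B_{2r'}(x_*)$, the point $x_\infty$ is a local minimizer with $\varphi(x_\infty)=0$. □

**Corollary 3.8** (Positive damping). *Let Assumption 1 hold with $\ell=-\nu\le0\le\Lambda$, and let $\Phi$ satisfy the PL inequality at $x_*$ with constant $\mu$. Then there is a bounded damping sequence with $\lambda_k>\mu$ such that, for all $x_0$ near $x_*$, the iterates (2.1) converge to a local minimizer $x_\infty$ and*

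$$\|x_k-x_\infty\|\le Ce^{-k/k_0}\|x_0-x_*\|,\qquad k_0\le C_0\Big(1+\frac\nu\mu\Big)\Big(1+\frac{\Lambda}{\nu+\mu}\Big)^{\alpha}.$$

*The constant $C_0$ is absolute, while $C$ depends on the problem.*

*Proof.* Apply Theorem 3.7 with $\sigma=-\mu$, $m=-(\nu+2\mu)$ and $M=\Lambda+\nu+2\mu$. Then $k_0=2N/\log(1/q)$. Since $\mu\le|m|$, we have $\log(1/q)\ge\mu/(56|m|)$, and the bound on $k_0$ follows. □

In particular, suppose that $F$ is of class $C^2$ and that $\sum_iF_i(x_*)\nabla^2F_i(x_*)$ is positive semidefinite. Then we may take $\nu=\mu$, and $k_0=O\big((1+\Lambda/\mu)^\alpha\big)$.

## 4 Optimality of the rate

Fix $L,\theta>0$ and $\sigma_{\min}>L\theta$. Let $\mathcal P$ be the class of problems, in all dimensions, that satisfy the hypotheses of Theorem 2.1 with these constants, with $U=\mathbb R^n$ and with $\delta=\sqrt{\sigma_{\min}}$. The last two restrictions only make the lower bounds stronger.

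We say that a sequence $(\lambda_k)\subset(-\sigma_{\min},+\infty)$ *has factor $q$* if there are $C,r>0$ such that (2.1) satisfies $\|x_k-x_*\|\le Cq^k\|x_0-x_*\|$ for every problem in $\mathcal P$, every $x_0\in B_r(x_*)$ and every $k$. Corollary 3.6(ii) provides a sequence with factor $\exp(-1/(4\kappa^\alpha))$.

**Lemma 4.1.** *Suppose that $(\lambda_k)$ has factor $q$, with constant $C$. Let $f$ be $(\sigma_{\min}-L\theta)$-strongly convex, with $(\sigma_{\min}+L\theta)$-Lipschitz gradient and minimizer $v_*$. Then gradient descent on $f$, with stepsizes $h_k=1/(\sigma_{\min}+\lambda_k)$, satisfies $\|v_k-v_*\|\le Cq^k\|v_0-v_*\|$ for all $v_0$ and $k$.*

*Proof.* We may assume that $v_*=0$ and $f(0)=0$. The function $\psi:=f-\frac{\sigma_{\min}}2\|\cdot\|^2$ has an $L\theta$-Lipschitz gradient, and $\psi(0)=0$, $\nabla\psi(0)=0$. For $\xi>0$, take $J=0$ and

$$F_\xi(x):=\Big(\sqrt{\sigma_{\min}}\,x,\ \ \theta+\frac{\xi^2}\theta\,\psi(x/\xi)\Big)\in\mathbb R^{n+1}.$$

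Then $F_\xi'$ is $L$-Lipschitz, $F_\xi'^\top F_\xi'\succeq\sigma_{\min}I$ everywhere, $\|F_\xi(0)\|=\theta$ and $\|F'_\xi(0)\|=\sqrt{\sigma_{\min}}$. Moreover,

$$\frac12\|F_\xi(x)\|^2=\frac{\theta^2}2+\xi^2f(x/\xi)+\frac{\xi^4}{2\theta^2}\psi(x/\xi)^2$$

is minimal at $0$. So this problem belongs to $\mathcal P$.

In the variable $v=x/\xi$, the step (2.1) is the map

$$v\mapsto v-\Big((\sigma_{\min}+\lambda_k)I+\frac{\xi^2}{\theta^2}\nabla\psi(v)\nabla\psi(v)^\top\Big)^{-1}\Big(\nabla f(v)+\frac{\xi^2}{\theta^2}\psi(v)\nabla\psi(v)\Big).$$

It is jointly continuous in $(v,\xi)$, and it equals the gradient step at $\xi=0$. For small $\xi$ we have $\xi v_0\in B_r(0)$, so the assumed estimate applies. Divide it by $\xi$ and let $\xi\to0$, with $k$ fixed. □

We also use one-dimensional problems. Take $J=0$ and $F(x)=\big(\sqrt\varsigma\,x,\ \theta+bx^2/(2\theta)\big)$, where $\varsigma\ge0$ and $\varsigma+b>0$. Then $x_*=0$ is a minimizer, (2.3) holds with $\ell=\Lambda=b$, and a direct computation gives

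$$x_{k+1}=\frac{\lambda_k-b+b^2x_k^2/(2\theta^2)}{\lambda_k+\varsigma+b^2x_k^2/\theta^2}\;x_k .\tag{4.1}$$

**Theorem 4.2** (Lower bounds). *The following statements hold.*

*(i) There is a problem in $\mathcal P$ on which every run of (2.1) with $\lambda_k\ge0$, $x_0\ne x_*$ and $x_k\to x_*$ satisfies*

$$\liminf_{k\to\infty}\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|}\ge\frac{\kappa-1}{\kappa+1}.$$

*This holds even if the damping is chosen adaptively.*

*(ii) If a constant sequence, of either sign, has factor $q$, then $q\ge(\kappa-1)/(\kappa+1)$.*

*(iii) If $\kappa\ge2$ and a sequence has factor $q$, then $q\ge\exp\big(-1/(2c_0\kappa^\alpha)\big)$, where $c_0$ is the constant of Theorem 1.3.*

*Proof.* (i) Take $\varsigma=\sigma_{\min}$ and $b=-L\theta$. For $\lambda_k\ge0$, the ratio in (4.1) is at least $L\theta/(\sigma_{\min}+L^2x_k^2)$.

(ii) Apply Lemma 4.1 to the two quadratics $f(v)=\frac12(\sigma_{\min}\pm L\theta)v^2$. With $h$ the constant stepsize, we get

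$$q\ge\max_\pm|1-h(\sigma_{\min}\pm L\theta)|\ge\frac{\kappa-1}{\kappa+1}.$$

(iii) We may assume that $0<q<1$. For large $T$, Lemma 4.1 allows us to apply Theorem 1.3 with $\mathrm{tol}=C^2q^{2T}$. This gives

$$T\ge2c_0\kappa^\alpha\big(T\log(1/q)-\log C\big).$$

Divide by $T$ and let $T\to\infty$. □

Combining Corollary 3.6(ii) and Theorem 4.2(iii), we conclude that for $\kappa\ge2$ the best factor attainable on $\mathcal P$ by a prescribed damping sequence is $\exp(-\Theta(\kappa^{-\alpha}))$.

**Remark 4.3.** The numbers $q_j$ of Corollary 3.6(i) are sharp for our schedules. Consider the problem in Theorem 4.2(i), in the limit $\iota\to0$. The derivative of a step at $x_*$ is then $c-\varepsilon\beta$, with $\varepsilon=1/\kappa$. By Lemma 2.4(i), the product of these derivatives over $S_j$ is $\pi_j$. The last step of the period contributes $c/(1+\zeta_j)$, so the total is exactly $\tau_j$.

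**Remark 4.4.** Formula (4.1) also gives lower bounds in the setting of Corollary 3.8. The PL inequality with constant $\mu$ holds at $0$ whenever $\varsigma+b>\mu$.

- For $\Lambda\ge2\mu$, the pairs $(\varsigma,b)=(0,2\mu)$ and $(0,\Lambda)$ show that constant positive damping has a worst-case factor of at least $(\Lambda-2\mu)/(\Lambda+2\mu)$. It therefore needs order $\Lambda/\mu$ iterations per digit when $\Lambda/\mu$ is large.
- The pair $(\nu+2\mu,-\nu)$ shows that no nonnegative damping has a worst-case factor below $\nu/(\nu+2\mu)$. Hence order $\nu/\mu$ iterations per digit are unavoidable with positive damping.

## Conclusions & Outlook

Under the hypotheses of [1, Theorem 2.4] on the problem, a prescribed signed damping sequence lowers the local cost of PGN-LM from order $\kappa$ to order $\kappa^\alpha$ iterations per digit. Given Theorem 1.3, this order is optimal among prescribed sequences. The same multi-step inequality covers singular Jacobians and large residuals under the PL inequality, with positive damping.

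Several questions are not settled here:

- **The nonconvex regime.** We do not prove that the bound of Corollary 3.8 is optimal when $\mu\ll\nu\ll\Lambda$.
- **Adaptive damping.** Theorem 4.2(iii) concerns sequences fixed in advance, and it does not apply to methods with momentum. Adaptive stepsizes can beat the silver exponent for gradient descent [17], and adaptive signed damping might do the same here.
- **Globalization.** Like Theorem 2.1, our results accept every step. A globalized version would have to test the decrease once per period and estimate the triple $(\sigma,m,M)$ along the run.
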